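# Geometric Harmonics in Phase Space: the Cost of Extension from an Analytic Submanifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a closed real-analytic submanifold of $\mathbb R^n$, not necessarily algebraic. We study which functions on $X$ can be extended by the geometric harmonics of a bandlimited or Gaussian kernel, when the scale parameter $B$ tends to infinity and the condition number is $e^{2\tau B}$. The answer is given by one function $S$ on the cotangent bundle of $X$, defined by an extremal problem. Oscillations with $S<\tau$ are extended. Those with $S>\tau$ are rejected, except possibly over a null subset of $X$. We deduce a Weyl law for the exponentially small eigenvalues, and the sharp ratio between intrinsic and extrinsic bandwidths in this regime. For the bandlimited kernel, we compute this ratio for small $\tau$ in terms of the second fundamental form. For the same kernel, spheres are the only connected closed analytic hypersurfaces whose intrinsic and extrinsic filters agree asymptotically for every $\tau$.

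*Key words:* Nyström extension, prolate functions, superoscillations, Weyl law, pluripotential theory

## 1 Introduction

Kernel methods extend a function from a set $X\subset\mathbb R^n$ by expanding it in the eigenfunctions of a kernel restricted to $X$. Coifman and Lafon [7] called the extended eigenfunctions *geometric harmonics*. Since the extension divides by the eigenvalues, one keeps only the eigenvalues above a fraction $\delta$ of the largest. The main question of [7] is how this extrinsic filter compares with the intrinsic Fourier analysis of a submanifold $X$, given by its Laplace-Beltrami operator. It is shown there that intrinsic frequency $\nu$ can be approximately extended with band $C\nu$, and the constant $C$ is proposed as a measure of the complexity of the embedding.

In this paper we answer the question for closed real-analytic submanifolds, in the regime $\delta=e^{-2\tau B}$, where $B\to\infty$ is the band. A bandlimited function of exponentially large norm can oscillate on $X$ faster than its band, by a fixed factor. We attach to each point $x$ and each local frequency $B\xi$ a *cost* $S(x,\xi)$, and we obtain the following results.

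- The filter acts as the cutoff to the region $\{S<\tau\}$ of phase space, away from a closed null set. The number of harmonics kept is asymptotic to $(B/2\pi)^d\operatorname{vol}\{S<\tau\}$, where $d=\dim X$ (Theorem 5).
- There is a number $\beta_\tau$, read off from $S$, such that all functions of intrinsic bandwidth $\beta B$ are extended with uniformly vanishing error if $\beta<\beta_\tau$, but not if $\beta>\beta_\tau$ (Theorem 10).
- As $\tau\to0$, $\beta_\tau=1+\frac12(3\kappa_{\min}\tau)^{2/3}+o(\tau^{2/3})$, where $\kappa_{\min}$ is the least curvature in $\mathbb R^n$ of a geodesic of $X$. Thus, for small $\tau$, curvature makes extension cheaper (Theorem 11).
- Among connected hypersurfaces, the extrinsic filters determine the embedding, and they are all asymptotically intrinsic only for spheres (Theorem 12).

The first two results are also proved for the Gaussian kernel. The Weyl law can fail if $X$ is merely $C^\infty$.

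For an interval, the small eigenvalues were analyzed by Slepian [16], Widom [17], and Bonami and Karoui [6], with the help of a commuting differential operator. For domains of $\mathbb R^n$, Landau [14] counted the eigenvalues above a fixed level, and Kulikov and Dam Larsen [13] give sharp estimates around the plunge region. On manifolds and on algebraic varieties, upper bounds for the numerical rank are proved in [1; 2]. Polynomials on real algebraic varieties are studied by pluripotential methods in [5]. Our extremal problem is a pointwise relative of the optimization of superoscillations in [11].

The closest result in spirit is due to Finski [8], who builds on Berman and Boucksom [4]. He shows that the normalized logarithm of a Toeplitz operator on a projective manifold has a symbol. That theory needs a measure which does not charge pluripolar sets. Our set $X$ is pluripolar in $\mathbb C^n$, and its complexification is in general only a germ, so there is no variety on which to work instead. We construct functions on this germ and glue them to entire functions, controlling the norm to exponential order.

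Section 2 defines the cost and states the main theorem, which is proved in Section 3. Section 4 compares the two Fourier analyses. A lemma on pluripolar sets is proved in the appendix.

## 2 The cost function

### 2.1 Geometric harmonics

Throughout, $X$ is a compact real-analytic submanifold of $\mathbb R^n$ without boundary, of dimension $1\le d<n$. The norm of $L^2(X)$, for the Riemannian measure, is $\|\cdot\|_X$. Covectors of $X$ are identified with tangent vectors. We consider

$$k_B(x,y)=\int_{\mathbb R^n}e^{i\langle\eta,x-y\rangle}m_B(\eta)\,d\eta$$

in two cases, each with its weight $\omega$ on $\mathbb C^n$:

- the *Bessel kernel*: $m_B=\mathbf 1_{\{|\eta|\le B\}}$ and $\omega(z)=|\operatorname{Im}z|$;
- the *Gaussian kernel*: $m_B=e^{-|\eta|^2/B}$ and $\omega(z)=\frac12|\operatorname{Im}z|^2$.

The pairing $\langle\cdot,\cdot\rangle$ on $\mathbb C^n$ is bilinear. In both cases $|\operatorname{Im}z|\le1+\omega(z)$. The reproducing kernel Hilbert space $\mathcal H_B$ consists of the functions $F(z)=\int e^{i\langle\eta,z\rangle}g(\eta)d\eta$ with $\|F\|^2_{\mathcal H_B}=\int|g|^2/m_B<\infty$.

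Let $\lambda_0\ge\lambda_1\ge\dots$ be the eigenvalues of $k_B$ on $L^2(X)$, with orthonormal eigenfunctions $\psi_j$. When $\lambda_j>0$, $\psi_j$ extends to a geometric harmonic $\Psi_j$. The $\Psi_j$ are orthogonal in $\mathcal H_B$ and have norms $\lambda_j^{-1/2}$. For $\tau>0$, let $\Pi=\Pi_{B,\tau}$ be the orthogonal projection onto

$$\operatorname{Span}\{\psi_j:\ \lambda_j\ge e^{-2\tau B}\lambda_0\}.$$

This is the filter of [7] with $\delta=e^{-2\tau B}$. A function $f$ is $(\eta,\delta)$-extendable in the sense of [7, Definition 7] when $\|(I-\Pi)f\|_X^2\le\eta\|f\|_X^2$.

For entire $F$ and $b\ge0$, put

$$\|F\|_b=\sup_{\mathbb C^n}|F|e^{-b\omega},\qquad\text{so that}\qquad\|FG\|_{b+b'}\le\|F\|_b\|G\|_{b'}.$$

Let $q$ be the Fourier transform of a smooth radial probability density supported in the unit ball, and let $q_x(z)=q(z-x)$. Then $q(0)=1$, $dq(0)=0$, $\|q\|_1=1$, and $\|Pq\|_1<\infty$ for every polynomial $P$. On $\mathbb R^n$ we have $|q(y)|\le e^{-c\min(1,|y|^2)}$.

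**Lemma 1** *Let $B\ge3$. Every $f$ in the range of $\Pi$ is the restriction of an entire function $F$ with*

$$\|F\|_B\le CB^ne^{\tau B}\|f\|_X.\tag{1}$$

*Conversely, for every entire $F$ and $x\in X$,*

$$\|(I-\Pi)(Fq_x)\|_X\le CB^ne^{-\tau B}\|F\|_{B-2}.\tag{2}$$

PROOF. The Cauchy-Schwarz inequality gives $\|F\|_B\le CB^{n/2}\|F\|_{\mathcal H_B}$. In the other direction,

$$|Fq_x|\le C\|F\|_{B-2}(1+|z|)^{-n-1}e^{(B-1)\omega}.$$

Shift the contour in the Fourier transform of $Fq_x$. In the Bessel case the transform is bounded by $C\|F\|_{B-2}\mathbf 1_{\{|\eta|\le B-1\}}$. In the Gaussian case it is bounded by $C\|F\|_{B-2}e^{-|\eta|^2/(2B-2)}$. Hence $\|Fq_x\|_{\mathcal H_B}\le CB^{n/2}\|F\|_{B-2}$.

Taking $F=1$ shows that $\lambda_0\ge cB^{-n}$, and the trace gives $\lambda_0\le CB^n$. Now (1) holds for $F=\sum\langle f,\psi_j\rangle_X\Psi_j$. Inequality (2) holds because the restriction map $\mathcal H_B\to L^2(X)$ has singular values $\lambda_j^{1/2}$. $\square$

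We use the following charts. Write $z=(z',z'')\in\mathbb C^d\times\mathbb C^{n-d}$, and let $D(t,r)$ denote a ball in $\mathbb C^d$. There is $r_0\le\frac12$ such that, after a rigid motion, any given point of $X$ is the origin and $X\cap\{|z'|,|z''|<2r_0\}$ is parametrized by

$$\Gamma(t)=(t,\gamma(t)).$$

Here $\gamma$ is holomorphic in $D(0,2r_0)$ and $|d\gamma|\le1$. Base points $t_0$ are always real, with $|t_0|<r_0$.

**Lemma 2** *Let $p\in\{2,\infty\}$ and $b\ge1$. Suppose that $G$ is holomorphic and bounded by $e^{\Lambda b}$ in $D(t_0,r)$, and has $L^p$ norm at most $1$ on $D(t_0,r)\cap\mathbb R^d$. Then $\partial^\alpha G$ has $L^p$ norm at most $C(\Lambda,r,\alpha)b^{|\alpha|}$ on the real ball $|t-t_0|<r/(4\sqrt d)$.*

PROOF. The Taylor polynomial $P$ of degree $\lceil2\Lambda b\rceil$ satisfies $|G-P|\le1$ in $D(t_0,r/2)$. Apply Cauchy's estimates to $G-P$. Apply Bernstein's interior inequality to $P$ on the real cube of half-side $r/(2\sqrt d)$. $\square$

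By (1), Lemma 2 and the Gagliardo-Nirenberg inequality, every $f$ in the range of $\Pi$ satisfies

$$\|f\|_{H^k(X)}\le C_kB^k\|f\|_X,\qquad\|f\|_{C^k(X)}\le C_kB^{k+d/2}\|f\|_X,\tag{3}$$

with constants depending on $\tau$. In particular the kernel of $\Pi$ is $O(B^d)$ on the diagonal, so $\operatorname{rank}\Pi\le CB^d$.

### 2.2 Construction and properties

**Definition 3 (Cost)** *A* peak *at $(x,\xi)\in T^*X$ is an entire function $F$ such that*

$$|F|\le1\text{ on }X,\qquad F(x)=1,\qquad d(F|_X)(x)=i\xi.$$

*The* cost *of $(x,\xi)$ is*

$$S(x,\xi)=\inf\Big\{\tfrac1b\log\|F\|_b:\ b>0,\ F\text{ is a peak at }(x,b\xi)\Big\}.$$

For the Bessel kernel, $\|F\|_b$ is the supremum over $\mathbb R^n$ of a function of band $b$. So $S$ measures how large such a function must become off $X$ in order to have local frequency $b\xi$ at its maximum on $X$.

**Proposition 4** *The function $S$ is finite, nonnegative, convex in $\xi$, and zero at $\xi=0$. Each set $\{S<\sigma\}$ is open and bounded.*

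*Moreover, if $S(x_0,\xi_0)<\sigma$, there are $b,c>0$ and peaks $F_{x,\xi}$ at $(x,b\xi)$, depending smoothly on $(x,\xi)$ near $(x_0,\xi_0)$, such that*

$$\|F_{x,\xi}\|_b\le e^{\sigma b},\qquad|F_{x,\xi}(y)|\le e^{-c|y-x|^2}\quad(y\in X).\tag{4}$$

PROOF. Let $A(\xi,b)\ge0$ be the infimum of $\log\|F\|_b$ over the peaks at $(x,\xi)$. If $R>\operatorname{diam}X$ and $N\ge R^2|\xi|^2$, then

$$\big(1+i\langle\xi,z-x\rangle\big)\big(1-R^{-2}\langle z-x,z-x\rangle\big)^Nq_x(z)$$

is such a peak. So $A$ is bounded when $\xi$ is bounded and $b\ge1$.

Products of peaks are peaks, so $A$ is subadditive in $(\xi,b)$. By Fekete's lemma, $S(x,\xi)=\lim_{b\to\infty}A(b\xi,b)/b$, and subadditivity makes this limit convex in $\xi$. The peak $F=1$ gives $S(x,0)=0$. Lemma 2 with $p=\infty$ shows that $\{S<\sigma\}$ is bounded.

Suppose that $S(x_0,\xi_0)<\sigma$. For large $b$, multiply three functions: a nearly optimal peak for $A((b-2)\xi_0,b-2)$, one for $A(2\xi_0,1)$, and $q_{x_0}$. The product $F$ is a peak at $(x_0,b\xi_0)$, with $\|F\|_b<e^{\sigma b}$ and $|F(y)|\le e^{-2c|y-x_0|^2}$ on $X$. Put

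$$F_{x,\xi}(z)=F(z)+q_x(z)\big(1-F(x)+\langle ib\xi-\nabla_XF(x),z-x\rangle\big).$$

On $X$, this function has value $1$ and differential $ib\xi$ at $x$. Hence $|F_{x,\xi}|^2$ is critical at $x$. As $(x,\xi)\to(x_0,\xi_0)$, $F_{x,\xi}$ tends to $F$ in $C^2(X)$ and in the norm $\|\cdot\|_b$. This gives (4) near $(x_0,\xi_0)$, and also shows that $\{S<\sigma\}$ is open. $\square$

It follows that for each unit covector $e$ at $x$ and each $\tau>0$ there is a unique $R_\tau(x,e)>0$ with

$$S\big(x,R_\tau(x,e)\,e\big)=\tau.$$

Along this ray, $S<\tau$ at smaller radii and $S>\tau$ at larger radii. In particular $\{S=\tau\}$ has measure zero.

### 2.3 The phase-space law

For $a\in C_c^\infty(T^*X)$, let $\operatorname{Op}(a)$ be a semiclassical quantization of $a$ with parameter $1/B$. It localizes a function to the positions $x$ and frequencies $B\xi$ with $(x,\xi)\in\operatorname{supp}a$. We use the standard calculus [18, Chapters 4, 13 and 14], in particular the following facts.

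- Products and adjoints correspond to products and conjugates of symbols. The errors are $O(B^{-1})$ in operator norm and $O(B^{d-1})$ in trace norm.
- We have $\|\operatorname{Op}(a)\|\to\sup|a|$, and the trace norm of $\operatorname{Op}(a)$ is $O(B^d)$.
- We have $(2\pi/B)^d\operatorname{Tr}\operatorname{Op}(a)\to\int a\,dx\,d\xi$.
- If $\Delta\ge0$ is the Laplace-Beltrami operator and $g\in C_c^\infty(\mathbb R)$, then $g(\Delta/B^2)=\operatorname{Op}(g(|\xi|^2))+O(B^{-1})$.

**Theorem 5** *Let $X$ be a closed real-analytic submanifold, with the Bessel or the Gaussian kernel. There is a null set $Z\subset X$ with the following property. For every $\tau>0$ there is an open set $\mathcal O_\tau\subset T^*X$, disjoint from $\{S<\tau\}$ and containing $\{S>\tau,\ x\notin Z\}$, such that for $a\in C_c^\infty(T^*X)$ and $B\to\infty$:*

*(i) If $\operatorname{supp}a\subset\{S<\tau\}$, then $\|(I-\Pi)\operatorname{Op}(a)\|\to0$. Conversely, if this norm tends to $0$ along a sequence $B\to\infty$, then $S\le\tau$ wherever $a\ne0$.*

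*(ii) If $\operatorname{supp}a\subset\mathcal O_\tau$, then $\|\Pi\operatorname{Op}(a)\|\to0$.*

*(iii) For every $a$,*

$$\Big(\frac{2\pi}B\Big)^d\operatorname{Tr}\big(\Pi\operatorname{Op}(a)\big)\to\int_{\{S<\tau\}}a\,dx\,d\xi,$$

*and moreover*

$$\#\{j:\lambda_j\ge e^{-2\tau B}\lambda_0\}\sim\Big(\frac B{2\pi}\Big)^d\operatorname{vol}\{S<\tau\}.$$

## 3 Extension and restriction

### 3.1 Extension operator

A high power of a peak is a wave packet on $X$. We superpose such packets to extend general functions.

**Proposition 6** *Part (i) of Theorem 5 holds.*

PROOF. Let $x_0=\Gamma(t_0)$ and $S(x_0,\xi_0)<\sigma<\tau$. We write covectors in the coordinates of the chart. Choose $\varepsilon<\tau-\sigma$ so small that Proposition 4 provides peaks $F_t$ at $(\Gamma(t),b\xi_1)$ for $t$ near $t_0$, where $\xi_1=\xi_0/(1-2\varepsilon)$. Let $m=\lfloor(1-2\varepsilon)B/b\rfloor$, so that $mb\xi_1=B\xi_0+O(1)$. For a smooth $\alpha$ supported near $t_0$, put

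$$G(z)=m^{d/2}\int F_t(z)^me^{imb\langle\xi_1,t\rangle}\alpha(t)\,dt.$$

For $s$ near $t$ we have

$$F_t(\Gamma(s))=\exp\big(ib\langle\xi_1,s-t\rangle-Q_t(s-t)+O(|s-t|^3)\big),$$

where $Q_t$ is a quadratic form with positive definite real part. Substitute $t=s+v/\sqrt m$, and use (4) to dominate the integrand. Uniformly in $s$,

$$G(\Gamma(s))=e^{imb\langle\xi_1,s\rangle}\big(J(s)\alpha(s)+o(1)\big),\qquad J(s)=\int e^{-Q_s(v)}dv\ne0.$$

On the rest of $X$, $G$ is exponentially small. Given a cutoff $\chi$ supported near $t_0$, choose $\alpha$ so that $J\alpha\cdot(q_{x_0}\circ\Gamma)=\chi$.

Let $h\in L^2(\mathbb R^d)$ have norm $1$ and spectrum in $\{|\eta|\le\varepsilon B\}$. As a function of $z'$, it satisfies $|h|\le CB^{d/2}e^{\varepsilon B|\operatorname{Im}z|}$. Therefore, for large $B$,

$$\|Gh\|_{B-2}\le CB^de^{(\sigma+\varepsilon)B},\qquad\big\|Ghq_{x_0}-\chi e^{imb\langle\xi_1,\cdot\rangle}h\big\|_X=o(1).$$

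By (2), $(I-\Pi)(\chi e^{imb\langle\xi_1,\cdot\rangle}h)\to0$ uniformly in $h$. It follows that

$$\|(I-\Pi)\,\chi\,\theta(-i\nabla/B)\,\chi\|\to0$$

for every smooth $\theta$ supported in $|\xi-\xi_0|<\varepsilon/2$. The operator $\chi\theta(-i\nabla/B)\chi$ has symbol $\chi^2\theta$, which we may take nonzero at $(x_0,\xi_0)$. A partition of unity and the product rule give the first assertion.

For the converse, let $a(x_0,\xi_0)\ne0$. Take $\varepsilon<\tau$ small, and a cutoff $0\le\chi\le1$ equal to $1$ near $t_0$. Define $f$ on $X$ by

$$f(\Gamma(t))=\chi(t)\,e^{iB\langle\xi_0,t-t_0\rangle}q\big(\varepsilon B(t-t_0),0\big).$$

Then $\|f\|_{H^k}=O(B^{k-d/2})$. Also, $f$ is microlocalized in $\{t_0\}\times\{|\xi-\xi_0|\le\varepsilon\}$, where $a\neq0$. The hypothesis therefore gives $\|f-\Pi f\|_X=o(B^{-d/2})$. By (3) and interpolation,

$$\|f-\Pi f\|_{C^k}=o(B^k),\qquad k=0,1,2.$$

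Let $F$ be the extension of $\Pi f$ given by (1). There are $\alpha_0\in\mathbb C$ and $\alpha_1\in\mathbb C^n$, both $o(1)$, such that

$$F_1=F+q(\varepsilon B(z-x_0))\big(\alpha_0+B\langle\alpha_1,z-x_0\rangle\big)$$

has the same value and differential on $X$ as $f$ at $x_0$. For $y\in X$, put $\mu=\min(1,B^2|y-x_0|^2)$. Then $|F_1(y)-f(y)|\le o(1)\mu$, while $|f(y)|\le1-c\mu$.

Thus $F_1$ is a peak at $(x_0,B\xi_0)$ for large $B$ in the sequence, and $\|F_1\|_B\le CB^ne^{\tau B}$. Hence $S(x_0,\xi_0)\le\tau$. $\square$

### 3.2 From local to global peaks

For $\sigma\ge0$, let $\mathcal U_\sigma$ be the family of continuous plurisubharmonic functions $u$ on $\mathbb C^n$ such that

$$0\le u\le\sigma+\omega,\qquad u=0\text{ on }X.$$

A *local peak* at $(t_0,\xi)$ is a holomorphic function $G$ on a ball about $t_0$ in $\mathbb C^d$, with $|G|\le1$ at real points, $G(t_0)=1$ and $dG(t_0)=i\xi$.

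The next lemma uses Hörmander's method of cutting off and correcting. Since $X$ need not have global holomorphic equations, the weight is built from approximate equations.

**Lemma 7** *There are $C_0,r_1>0$, depending only on $X$, with the following property. Let $r\le r_1$, $L=\log(r_0/2r)$, $0<\varepsilon\le1$, $b>0$ and $u\in\mathcal U_\sigma$. Let $G$ be a local peak at $(t_0,b\xi)$ on $D(t_0,2r)$, with*

$$\log|G|\le b\,(u\circ\Gamma+\varepsilon).$$

*Then, at $x=\Gamma(t_0)$,*

$$S\Big(x,\frac{\xi}{1+C_0\varepsilon/r^2}\Big)\le\sigma+\Big(1+\frac{C_0}L\Big)\varepsilon.$$

PROOF. Put $w=z''-\gamma(z')$. Choose $\rho\le r$ so small that $u(\Gamma(z'))\le u(z)+\varepsilon/L$ on the box

$$\Omega=\{|z'-t_0|<2r,\ |w|<\rho\}.$$

*The weight.* Let $w_k=z''-\gamma_k(z')$, where $\gamma_k$ is the Taylor polynomial of $\gamma$ of degree $k$ at $t_0$. By Cauchy's estimates, $|w_k-w|\le e^{-Lk}$ on $\Omega$, and $|w_k|\le C^k(1+|z-x|)^k$ on $\mathbb C^n$. The function

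$$V=\max\Big\{\frac1k\log|w_k|+\log|q_x|,\ -L\Big\}$$

is continuous and plurisubharmonic. If $r_1$ is small and $k$ is large, depending on $\rho$, then

$$V\le C_1+\omega\ \text{ on }\mathbb C^n,\qquad V=-L\ \text{ on }X\cap\Omega,\qquad V\ge-1\ \text{ on }\Omega\cap\{|w|\ge\rho/2\}.$$

Here $C_1$ depends only on $X$. Put $\theta=3\varepsilon/r^2$, $\lambda=\varepsilon/(L-3)$ and

$$W=u+4\theta\omega+\lambda(V+L-1).$$

Let $\varepsilon_1=\lambda(L+C_1)$. For $r_1$ small we have $\varepsilon+\varepsilon/L\le\varepsilon_1\le(1+C/L)\varepsilon\le2\varepsilon$.

*The correction.* For a large integer $m$, put

$$G_m(z)=G(z')^m\exp\big(-mb\theta\langle z'-t_0,z'-t_0\rangle\big).$$

On $\Omega$ we have $|\operatorname{Im}z'|^2\le2\omega$, and so

$$\frac1{mb}\log|G_m|\le u+4\theta\omega+\varepsilon+\frac\varepsilon L-\theta|z'-t_0|^2.\tag{5}$$

Let $0\le\chi\le1$ be smooth, compactly supported in $\Omega$, and equal to $1$ on $\{|z'-t_0|\le r,\ |w|\le\rho/2\}$. On the support of $\bar\partial\chi$, the right side of (5) is at most $W$. Where $|w|\ge\rho/2$, this is because $\lambda(L-2)\ge\varepsilon+\varepsilon/L$. Where $|z'-t_0|\ge r$, it is because $\theta r^2\ge\varepsilon+\varepsilon/L+\lambda$.

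By Hörmander's theorem [10, Theorem 4.4.2], there is $v$ with $\bar\partial v=G_m\bar\partial\chi$ and

$$\int_{\mathbb C^n}|v|^2e^{-2mbW}(1+|z|^2)^{-2}\le\int_{\mathbb C^n}|G_m\bar\partial\chi|^2e^{-2mbW}=O(1)\qquad(m\to\infty).$$

The function $H=\chi G_m-v$ is entire.

*Estimates for $H$.* Both $W$ and $(mb)^{-1}\log|\chi G_m|$ are bounded above by $u+\varepsilon_1+(4\theta+\lambda)\omega$. For $|\zeta|\le1$ we have $\omega(z+\zeta)\le\omega(z)+|\zeta|(1+\omega(z))$. The mean value inequality on balls of radius $1/m$ therefore gives

$$|H(z)|\le e^{o(m)}(1+|z|)^2\exp\Big(mb(\sigma+\varepsilon_1)+\big(mb(1+4\theta+\lambda)+O(1)\big)\omega(z)\Big).$$

Since $u$ and $\omega$ vanish on $X$, it also gives $|H|\le e^{3\varepsilon mb}$ on $X$ for large $m$.

Let $X_0=\Gamma(\{t\in\mathbb R^d:|t-t_0|\le r/2\})$. In a fixed complex neighborhood of $X_0$, $v$ is holomorphic and $W<-\lambda/2$. Thus $v$ is exponentially small in $C^2(X_0)$.

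Let $\ell(z')$ be the first-order Taylor polynomial of $v\circ\Gamma$ at $t_0$. On $X_0$,

$$|H+\ell-G_m|\le o(1)|t-t_0|^2,\qquad|G_m|\le e^{-mb\theta|t-t_0|^2}.$$

So $|H+\ell|\le1$ on $X_0$ for large $m$.

*The peak.* On $X\setminus X_0$ we have $|q_x|\le e^{-cr^2}$. Hence $F=(H+\ell)q_x^N$, with $N=\lceil C\varepsilon mb/r^2\rceil$, is a peak at $(x,mb\xi)$. One factor $q_x$ absorbs $(1+|z|)^2$. For a suitable $C_0$ we obtain

$$\log\|F\|_{mb(1+C_0\varepsilon/r^2)}\le mb(\sigma+\varepsilon_1)+o(m).$$

Let $m\to\infty$. $\square$

### 3.3 Restriction operator

We now show that, over almost every point, the retained harmonics contain no oscillation of cost greater than $\tau$. If they did, we could isolate it as a local peak and apply Lemma 7. The required bound by a continuous $u$ may fail near a pluripolar set. The null set $Z$ comes from avoiding that set.

Fix a chart. For rational $\sigma>0$, let

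$$U_\sigma=\sup\{u\circ\Gamma:\ u\in\mathcal U_\sigma\}.$$

This function is bounded and lower semicontinuous on $D(0,2r_0)$. Let $U_\sigma^*$ be its upper semicontinuous regularization. By the theorem of Bedford and Taylor [3], $\{U_\sigma<U_\sigma^*\}$ is pluripolar. Hence, for rational $\varepsilon>0$, the set

$$E_{\sigma,\varepsilon}=\{|\zeta|\le\tfrac32r_0:\ U_\sigma^*(\zeta)\ge U_\sigma(\zeta)+\varepsilon\}$$

is compact and pluripolar.

Call $t_0$ *good* if the conclusion of Lemma 13, in the appendix, holds at $t_0$ for each of these countably many sets. Almost every $t_0$ is good. Let $Z$ be the union, over a finite atlas, of the images of the points that are not good.

**Proposition 8** *Let $t_0$ be good, $x_0=\Gamma(t_0)$ and $S(x_0,\xi_0)>\tau$. Then $\|\Pi\operatorname{Op}(a)\|\to0$ for all $a$ supported in some neighborhood of $(x_0,\xi_0)$.*

PROOF. Fix $r<\min(r_1,r_0/10)$ and a cutoff $\chi$ equal to $1$ near $t_0$. Put

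$$\mathcal Tf(t,\xi)=\int e^{-B|s-t|^2/2-iB\langle\xi,s\rangle}\chi(s)f(\Gamma(s))\,ds.$$

We claim that there are $c>0$ and a neighborhood of $(t_0,\xi_0)$ on which $|\mathcal Tf|\le e^{-cB}$, for all large $B$ and all unit vectors $f$ in the range of $\Pi$. By the description of the semiclassical wave front set through this transform [18, Chapter 13], the claim gives $\|\operatorname{Op}(a)\Pi\|\to0$. The proposition then follows by taking adjoints.

Suppose that the claim is false. Then there are $B=B_j\to\infty$, unit vectors $f_j$ in the range of $\Pi$, and points $(t_j,\xi_j)\to(t_0,\xi_0)$ such that $|\mathcal Tf_j(t_j,\xi_j)|\ge e^{-o(B)}$. Fix rational numbers $\sigma>\tau$ and $0<\varepsilon<\frac13$, and write $U=U_\sigma$.

Let $F_j$ extend $f_j$ as in (1). By (1) and (3), the function $B^{-1}\log^+\big(|F_j|/(CB^n)\big)$ belongs to $\mathcal U_\sigma$. So

$$|F_j\circ\Gamma|\le CB^ne^{BU}.\tag{6}$$

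*Choices independent of $j$.* Let $M=1+\sup U$. Let $C_2$ be such that polynomials of degree at most $m$, bounded by $1$ on $[-1,1]^d$, are bounded by $e^{C_2m}$ on $D(0,1)$.

Since $t_0$ is good, there are $m\ge1$ and a polynomial $p$ of degree at most $m$, with $0\le p\le1$ on $[-1,1]^d$ and $p(t_0)=1$, such that the open set

$$O=\{|p|<e^{-2C_2Mm/\varepsilon}\}$$

contains $E_{\sigma,\varepsilon}$. On the compact set $K=\overline{D(t_0,2r)}\setminus O$ we have $U^*<U+\varepsilon$.

The family $\mathcal U_\sigma$ is stable under finite maxima. By compactness and upper semicontinuity, there are $u\in\mathcal U_\sigma$ and $0<\rho<\min(r,\varepsilon/2)$ such that

$$\max_{|s|\le2\rho}U^*(\zeta+s)<u(\Gamma(\zeta))+\varepsilon\qquad(\zeta\in K).\tag{7}$$

*Isolating a wave packet.* For $|\zeta|<4r$, put

$$g(\zeta)=F_j(\Gamma(t_j+\zeta))e^{-iB\langle\xi_j,\zeta\rangle},\qquad c_j=\int_{|s|<4r}e^{-B|s|^2/2}g(s)\,ds.$$

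At real points $|g|\le CB^{d/2}$. Thus $|c_j|$ differs from $|\mathcal Tf_j(t_j,\xi_j)|$ by an exponentially small amount, and $|c_j|\ge e^{-o(B)}$.

We truncate von Neumann's formula for the projection onto a Gaussian (see [9, Chapter 1]). For $|\zeta|<3r$, let

$$G_0(\zeta)=\frac1{c_j}\Big(\frac B{4\pi}\Big)^{d/2}\iint_{|s|,|\eta|<\rho}e^{-B(|s|^2+|\eta|^2)/4}\,e^{iB\langle\eta,\zeta+s/2\rangle}g(\zeta+s)\,ds\,d\eta.$$

Suppose that $\zeta$ is real, and extend $g$ by zero. Without the truncation, this expression equals $e^{-B|\zeta|^2/2}$. To see this, integrate in $\eta$ and use

$$\tfrac14|s|^2+|\zeta+\tfrac s2|^2=\tfrac12|\zeta|^2+\tfrac12|\zeta+s|^2.$$

The truncation changes the value by at most $e^{-B\rho^2/4+o(B)}$. Hence

$$\mathcal E(\zeta)=e^{iB\langle\xi_0,\zeta\rangle}\big(G_0(\zeta)-e^{-B\langle\zeta,\zeta\rangle/2}\big)$$

is exponentially small at real points, and is $e^{O(B)}$ at complex points. By Lemma 2, its first and second derivatives are exponentially small at real points near $0$.

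Let $\ell$ be the first-order Taylor polynomial of $\mathcal E$ at $0$. Then $|\mathcal E(t)-\ell(t)|\le o(1)|t|^2$ for real $|t|<3r$. So, for large $j$,

$$G_1(t_0+\zeta)=e^{iB\langle\xi_0,\zeta\rangle}G_0(\zeta)-\ell(\zeta)$$

defines a local peak at $(t_0,B\xi_0)$. Using (6), $(t_j,\xi_j)\to(t_0,\xi_0)$ and $U\ge0$, we get

$$\frac1B\log|G_1(\zeta)|\le\max_{|s|\le2\rho}U^*(\zeta+s)+\varepsilon\qquad(\zeta\in D(t_0,2r))\tag{8}$$

for large $j$.

*Avoiding the pluripolar set.* Let $l=\lfloor\varepsilon B/(C_2m)\rfloor$ and $G=G_1p^l$. Since $dp(t_0)=0$, $G$ is again a local peak at $(t_0,B\xi_0)$. We have $|p^l|\le e^{\varepsilon B}$ on $D(0,1)$, and $|p^l|\le e^{-MB}$ on $O$ for large $j$. By (7) and (8),

$$\log|G|\le B(u\circ\Gamma+3\varepsilon)\quad\text{on }D(t_0,2r).$$

Fix one large $j$ and apply Lemma 7. It gives $S(x_0,\xi_0/(1+C\varepsilon))\le\sigma+C'\varepsilon$, with $C,C'$ independent of $\varepsilon$ and $\sigma$. A finite convex function is continuous, so letting $\varepsilon\to0$ and $\sigma\to\tau$ yields $S(x_0,\xi_0)\le\tau$. This is a contradiction. $\square$

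### 3.4 Counting the harmonics

PROOF OF THEOREM 5. Part (i) is Proposition 6. Let $\mathcal O_\tau$ be the union of the sets $\{a\ne0\}$, over all $a$ with $\|\Pi\operatorname{Op}(a)\|\to0$. Then (ii) follows from a partition of unity. By Proposition 8, $\mathcal O_\tau$ contains $\{S>\tau,\ x\notin Z\}$. It is disjoint from $\{S<\tau\}$, since otherwise (i) and (ii) would give $\|\operatorname{Op}(a)\|\to0$ for some $a\ne0$. Thus

$$\mathcal N_\tau=T^*X\setminus(\{S<\tau\}\cup\mathcal O_\tau)$$

is a closed null set.

Given $a$ and $\varepsilon>0$, write $a=a_1+a_2+a_3$, with $a_1$ supported in $\{S<\tau\}$, $a_2$ supported in $\mathcal O_\tau$, and $\|a_3\|_{L^1}+\|a_3\|_{L^2}<\varepsilon$. Choose $a'\in C_c^\infty(\{S<\tau\})$ equal to $1$ on $\operatorname{supp}a_1$. In trace norm,

$$(I-\Pi)\operatorname{Op}(a_1)=(I-\Pi)\operatorname{Op}(a')\operatorname{Op}(a_1)+O(B^{d-1})=o(B^d).$$

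Since $\operatorname{rank}\Pi\le CB^d$, part (ii) gives $\operatorname{Tr}(\Pi\operatorname{Op}(a_2))=o(B^d)$. Finally, in terms of Hilbert-Schmidt norms,

$$|\operatorname{Tr}(\Pi\operatorname{Op}(a_3))|\le\|\Pi\|_{HS}\|\operatorname{Op}(a_3)\|_{HS}\le C(\varepsilon+o(1))B^d.$$

This proves the first limit in (iii).

For the count, let $0\le g\le1$ be a smooth cutoff equal to $1$ on $[0,R^2]$. By (3), $\|(I-g(\Delta/B^2))\Pi\|\le C/R$. So $\operatorname{Tr}\Pi$ and $\operatorname{Tr}(\Pi g(\Delta/B^2))$ differ by at most $CB^d/R$. Let $B\to\infty$ and then $R\to\infty$. $\square$

## 4 Intrinsic and extrinsic Fourier analyses

### 4.1 The optimal bandwidth

Theorem 5 computes the fraction of the energy of a function that the scheme extends.

**Corollary 9** *Let $f_B$ be unit vectors with $\langle\operatorname{Op}(a)f_B,f_B\rangle_X\to\int a\,d\mu$ for all $a$, where $\mu$ is a probability measure with $\mu(\mathcal N_\tau)=0$. Then $\|\Pi f_B\|_X^2\to\mu(\{S<\tau\})$.*

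PROOF. If $0\le a\le1$ is supported in $\{S<\tau\}$, then $\operatorname{Op}(a)^*f_B=\operatorname{Op}(a)^*\Pi f_B+o(1)$. Hence $\liminf\|\Pi f_B\|_X^2\ge\mu(\{S<\tau\})$. In the same way $\liminf\|(I-\Pi)f_B\|_X^2\ge\mu(\mathcal O_\tau)$. The two lower bounds add up to $1$. $\square$

Let $\phi_j$ be orthonormal eigenfunctions with $\Delta\phi_j=\nu_j^2\phi_j$. Let $\mathbf P_\nu$ be the projection onto the span of those with $\nu_j\le\nu$. Put

$$\beta_\tau=\inf\{R_\tau(x,e):\ x\in X,\ |e|=1\}.$$

**Theorem 10** *Let $X$ be closed and real-analytic, with either kernel, and let $\tau,\beta>0$. If $\beta<\beta_\tau$, then*

$$\|(I-\Pi_{B,\tau})\mathbf P_{\beta B}\|\to0\qquad(B\to\infty).$$

*If $\beta>\beta_\tau$, the lower limit of this norm is positive. For every $\beta$,*

$$\Big(\frac{2\pi}B\Big)^d\sum_{\nu_j\le\beta B}\|\Pi_{B,\tau}\phi_j\|_X^2\to\operatorname{vol}\{|\xi|<\beta,\ S<\tau\}.\tag{9}$$

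PROOF. If $\beta<\beta_\tau$, choose $g$ equal to $1$ on $[0,\beta^2]$ and supported in $(-1,\beta_\tau^2)$. Then $\mathbf P_{\beta B}=g(\Delta/B^2)\mathbf P_{\beta B}$, and Theorem 5(i) applies.

If $\beta_\tau<\beta'<\beta$, choose $g$ equal to $1$ on $[0,\beta'^2]$ and supported in $(-1,\beta^2)$. Then $g(\Delta/B^2)=\mathbf P_{\beta B}\,g(\Delta/B^2)$. If the norm tended to $0$ along a sequence, the converse in Theorem 5(i) would give $S\le\tau$ on $\{|\xi|\le\beta'\}$. This contradicts the definition of $\beta_\tau$.

The sum in (9) is $\operatorname{Tr}(\Pi\mathbf P_{\beta B})$. Bound $\mathbf P_{\beta B}$ above and below by smooth functions of $\Delta/B^2$, and apply Theorem 5(iii). $\square$

So $1/\beta_\tau$ is the threshold for the constants $C$ such that the kernel with $B=C\nu$ and condition number $e^{2\tau B}$ extends all functions of intrinsic bandwidth $\nu$, with error tending uniformly to $0$.

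### 4.2 Curvature

Let $\mathrm{II}$ be the second fundamental form of $X$. For $|e|=1$, put $\kappa(x,e)=|\mathrm{II}_x(e,e)|$, and let $\kappa_{\min}$ be its minimum.

**Theorem 11** *Let $X$ be closed and real-analytic, with the Bessel kernel. Then $S(x,\xi)=0$ if and only if $|\xi|\le1$. As $\tau\to0$, uniformly in $(x,e)$,*

$$R_\tau(x,e)=1+\tfrac12\big(3\kappa(x,e)\tau\big)^{2/3}+o(\tau^{2/3}).$$

*In particular $\beta_\tau=1+\frac12(3\kappa_{\min}\tau)^{2/3}+o(\tau^{2/3})$.*

PROOF. Plane waves show that $S=0$ for $|\xi|\le1$, so $R_\tau\ge1$. The converse will follow from $R_\tau\to1$. Write $\kappa=\kappa(x,e)$ and fix a small $r>0$. By compactness, all constants below are uniform in $(x,e)$.

A unit speed geodesic $g$ of $X$ continues holomorphically to a fixed disc. Since $\langle g',g'''\rangle=-|g''|^2$, for $t\geq 0$ we have

$$|\operatorname{Im}g(s\pm it)|=t+\tfrac16|g''(s)|^2t^3+O(t^5).\tag{10}$$

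*Upper bound.* Let $R=R_\tau(x,e)$ and $\tau<\sigma<2\tau$. Let $F$ be a peak at $(x,bRe)$ with $\|F\|_b\le e^{\sigma b}$. Take the geodesic with $g(0)=x$ and $g'(0)=e$. The function

$$v(s,t)=b^{-1}\log|F(g(s-it))|$$

is subharmonic, with $v(s,0)\le0$, $v(0,0)=0$ and $\partial_tv(0,0)=R$.

Put $K^2=\kappa^2+Cr$ and $T=(3\sigma/K^2)^{1/3}$. For small $\tau$ we have $T\le r$. By (10), $v\le\sigma+t+K^2t^3/6$ on the rectangle $|s|\le r$, $0\le t\le T$. Let

$$\mu=1+\frac\sigma T+\frac{K^2T^2}6=1+\tfrac12(3K\sigma)^{2/3}.$$

Then $v-\mu t$ is at most $0$ on the horizontal sides and at most $\sigma$ on the vertical sides.

Let $h$ be the harmonic measure of $\{|s|\ge r/2\}$ in the upper half-plane. It is at least $\frac12$ on the vertical sides, and $h(0,t)\le2t/r$. The maximum principle gives $v\le\mu t+2\sigma h$. Differentiating at the origin and letting $\sigma\to\tau$, we get

$$R_\tau(x,e)\le1+\tfrac12(3K\tau)^{2/3}+4\tau/r.\tag{11}$$

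*Lower bound.* Let $\Phi$ be the signed distance in $X$ to the hypersurface $\exp_x(e^\perp)$, defined near $x$. It is analytic, with $\Phi(x)=0$, $\nabla\Phi(x)=e$ and $|\nabla\Phi|=1$. Its gradient lines are geodesics.

Take a chart centered at $x$. By the inverse function theorem, each $z\in\Gamma(D(0,2r))$ equals $g(it)$ for a unit speed geodesic $g$ with $|g(0)-x|\le Cr$ and $0\le t\le Cr$. Let $\alpha=|g'(0)-\nabla\Phi(g(0))|$.

We have $(\Phi\circ g)'(0)=1-\alpha^2/2$. Also $(\Phi\circ g)'''(0)=O(\alpha)$, because $\Phi\circ g$ is affine when $\alpha=0$. Together with (10), this gives

$$\operatorname{Im}\Phi(z)=t-\tfrac12\alpha^2t+O(\alpha t^3+t^5),$$

$$|\operatorname{Im}z|\ge t+\tfrac16(\kappa^2-Cr-C\alpha)t^3-Ct^5.$$

Since $C\alpha t^3\le\frac12\alpha^2t+C't^5$, we obtain $|\operatorname{Im}z|-\operatorname{Im}\Phi(z)\ge\frac16(\kappa^2-Cr)t^3$. Moreover $|\operatorname{Im}\Phi(z)|\le(1+Cr)t$. Apply this also to $\bar z$. With $K_-^2=\kappa^2-C''r$, assumed positive, we find

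$$|\operatorname{Im}z|\ge|\operatorname{Im}\Phi(z)|+\tfrac16K_-^2|\operatorname{Im}\Phi(z)|^3.\tag{12}$$

With $L$ as in Lemma 7, put $\varepsilon=\tau/(1+C_0/L)$ and $\vartheta=\frac12(3K_-\varepsilon)^{2/3}$. The function $G=e^{i(1+\vartheta)\Phi\circ\Gamma}$ is a local peak with frequency $(1+\vartheta)e$. By (12),

$$\log|G|-\omega\circ\Gamma\le\max_{y\ge0}\big(\vartheta y-\tfrac16K_-^2y^3\big)=\varepsilon.$$

Lemma 7 applies with $b=1$ and $u=\omega\in\mathcal U_0$. It gives

$$R_\tau(x,e)\ge\frac{1+\vartheta}{1+C_0\varepsilon/r^2}.\tag{13}$$

If $\kappa^2\le C''r$, use $R_\tau\ge1$ instead of (13). In (11) and (13), let first $\tau\to0$ and then $r\to0$, so that $L\to\infty$. $\square$

### 4.3 Rigidity

Call two families of projections *asymptotically equal* if their difference has squared Hilbert-Schmidt norm $o(B^d)$. The projections considered here have rank of order $B^d$.

**Theorem 12** *Let $X$ and $X'$ be connected closed real-analytic hypersurfaces of $\mathbb R^n$, with the Bessel kernel.*

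*(i) $X$ is a round sphere if and only if, for every $\tau>0$, there is $\beta$ such that $\Pi_{B,\tau}$ and $\mathbf P_{\beta B}$ are asymptotically equal.*

*(ii) Identify $L^2(X)$ with $L^2(X')$ by a Riemannian isometry $X\to X'$. If the filters of $X$ and $X'$ are asymptotically equal for every $\tau>0$, then this isometry is the restriction of an isometry of $\mathbb R^n$.*

PROOF. By Theorem 5(iii), formula (9) and Weyl's law for $\Delta$, the quantity $(2\pi/B)^d\|\Pi-\mathbf P_{\beta B}\|_{HS}^2$ tends to the volume of the symmetric difference of $\{S<\tau\}$ and $\{|\xi|<\beta\}$. So the condition in (i) says that each $R_\tau$ is constant almost everywhere.

This holds on a sphere, by symmetry. Conversely, it makes $\kappa$ constant, by Theorem 11. The constant is nonzero because $X$ is compact. If $d=1$, then $X$ is a circle. If $d\ge2$, then $\mathrm{II}_x(e,e)$ is constant on the connected unit sphere of $T_xX$. Thus $X$ is totally umbilic, hence a sphere.

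In (ii), the Cauchy-Schwarz inequality shows that the two filters have the same limits in Theorem 5(iii). So $R_\tau=R'_\tau$ almost everywhere, and $\kappa=\kappa'$ by Theorem 11. Choose unit normals. The analytic functions $\mathrm{II}(\xi,\xi)$ and $\mathrm{II}'(\xi,\xi)$ have equal squares on the connected manifold $TX$, so $\mathrm{II}'=\pm\mathrm{II}$. Bonnet's uniqueness theorem concludes the proof. $\square$

### 4.4 Two examples

*The unit sphere.* For the Bessel kernel, spherical harmonics of degree $l$ have eigenvalue $(2\pi)^n\int_0^BJ_{l+n/2-1}(s)^2s\,ds$. By symmetry $S$ depends only on $|\xi|$. Debye's asymptotics and Theorem 5 then identify it as

$$S=|\xi|\operatorname{arccosh}|\xi|-\sqrt{|\xi|^2-1}\qquad(|\xi|\ge1).$$

At $|\xi|=1+\vartheta$ this is asymptotic to $\frac13(2\vartheta)^{3/2}$, in agreement with Theorem 11.

*A smooth curve without a Weyl law.* Let $X$ be a closed convex $C^\infty$ plane curve containing disjoint maximal segments $I_1,I_2,\dots$ of lengths at least $c4^{-i}$. Take it so small that $q_x\ge\frac12$ on $X$, for a fixed $x\in X$. Lemma 1 did not use analyticity, so it still holds.

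Fix $J$. For $i\le J$, let $\ell_i$ be the product of affine equations of the lines through the $I_k$ with $k\le J$, $k\ne i$. By convexity, $\ell_i$ has no zero on $I_i$. Let $m_i=\lfloor\varepsilon B/i\rfloor$ with $\varepsilon<\frac12$, and consider

$$F=q_x^J\sum_{i\le J}\ell_iP_iq_x^{m_i},$$

where $P_i$ is a polynomial of degree less than $m_i$ in the coordinate along $I_i$.

Only the $i$-th term survives on $I_i$, so the coefficients of $P_i$ are at most $C_J(C4^i)^{m_i}\|Fq_x\|_X$. Hence $\|F\|_{B-2}\le C_Je^{C\varepsilon B}\|Fq_x\|_X$ for large $B$, with $C$ independent of $J$. If $C\varepsilon<\tau$, then (2) shows that $\Pi$ is injective on the functions $Fq_x$ for large $B$. Thus

$$\liminf_{B\to\infty}B^{-1}\operatorname{rank}\Pi\ge\varepsilon\sum_{i\le J}\frac1i.$$

Since $J$ is arbitrary, $B^{-1}\operatorname{rank}\Pi\to\infty$ for every $\tau>0$.

## 5 Conclusion

On a closed analytic submanifold, extension by geometric harmonics with exponential condition number is governed by the cost $S$. This function locates the harmonics in phase space, counts them, and gives the best ratio between the two bandwidths. For the Bessel kernel it also records the curvature of the embedding. We do not know whether $S$ is always continuous, or whether the null set $Z$ can be taken empty. Theorem 5(i) and (iii), and Theorems 10 to 12, involve no exceptional set.

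## A Peaks that avoid a pluripolar set

**Lemma 13** *Let $Q=[-1,1]^d$, and let $E$ be a compact pluripolar subset of the closed unit ball of $\mathbb C^d$. For almost every $t_0\in Q$ and every $L>0$, there are $m\ge1$ and a polynomial $p$ of degree at most $m$ such that*

$$0\le p\le1\text{ on }Q,\qquad p(t_0)=1,\qquad|p|<e^{-Lm}\text{ on }E.$$

PROOF. We may assume that $E$ is not empty. Constants depend only on $d$, and $\|\cdot\|_Q$, $\|\cdot\|_E$ are supremum norms. Fix $L$, an integer $N\ge2$, and a large $M$.

The regularized Siciak extremal function of a pluripolar set is identically $+\infty$, while that of $Q$ is finite [12, Chapter 5]. So there is a polynomial $P$ of some degree $k\ge1$ with $\|P\|_Q=1$ and $\|P\|_E\le e^{-Mk}$.

Let $\mathcal P_l$ be the space of polynomials of degree less than $l$ in each variable. Take $l=Nk$ and $\mathcal W=P\cdot\mathcal P_{l-k}\subset\mathcal P_l$. The codimension of $\mathcal W$ is at most $dl^d/N$.

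On $\mathcal P_l$, the supremum on $Q$, the supremum on the unit polydisc and the Mahler measure are comparable within factors $e^{Cl}$. The Mahler measure is multiplicative (see [15]). Hence

$$\|R\|_E\le e^{(C-M/N)l}\|R\|_Q\qquad(R\in\mathcal W).\tag{14}$$

Let $\mu$ be the product of arcsine probability measures on $Q$. Let $K$ and $K_{\mathcal W}$ be the reproducing kernels of $\mathcal P_l$ and $\mathcal W$ in $L^2(\mu)$. At $t=(\cos\theta_1,\dots,\cos\theta_d)$,

$$K(t,t)=\prod_{i=1}^d\Big(1+2\sum_{j=1}^{l-1}\cos^2j\theta_i\Big).$$

Since $\cos^2\theta+\cos^22\theta$ has a positive lower bound, $cl^d\le K(t,t)\le(2l)^d$. The difference $K(t,t)-K_{\mathcal W}(t,t)$ is nonnegative, and its integral is at most $dl^d/N$. So $K_{\mathcal W}(t_0,t_0)\ge cl^d/2$ outside a set of $\mu$-measure at most $C/N$.

For such $t_0$, let $R=K_{\mathcal W}(\cdot,t_0)/K_{\mathcal W}(t_0,t_0)\in\mathcal W$. Then $R(t_0)=1$. By the Cauchy-Schwarz inequality, $|R|^2\le J$ on $Q$ for an integer $J=J(d)$. Put

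$$h(s)=s\Big(1-\frac{s-1}J\Big)^J,\qquad p(z)=h\big(R(z)\overline{R(\bar z)}\big).$$

We have $h(0)=0$ and $h(1)=1$. By the inequality of arithmetic and geometric means, $0\le h\le1$ on $[0,J]$. The degree of $p$ is at most $m=2d(J+1)l$. By (14), $\|p\|_E\le e^{(C'-M/N)l}$ for large $M$. This is less than $e^{-Lm}$ if $M$ is large enough, depending only on $L$, $N$ and $d$.

Thus, for fixed $L$, the set of $t_0$ where the conclusion fails has measure at most $C/N$ for every $N$. It is therefore null. Take the union over integer $L$. $\square$
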